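\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[a4paper,left=2.3cm,right=2.3cm,top=2.5cm,bottom=2.3cm]{geometry}

\renewcommand{\d}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bff}{\boldsymbol{f}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\begin{document}

\title{On the joint law of the areas under a L\'evy storage process with
secondary jump inputs and under its reflected version}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
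\noindent
Let $W$ be the reflected version of a spectrally-positive L\'evy process that is
not a subordinator, and let $W^x$ have the same input but restart from $x>0$ on
reaching zero. Kella and Mandjes computed the Laplace-Stieltjes transform of the
integral of $h(W^x_t-W_t)$ over one cycle, and left open the areas under $W$ and
$W^x$ themselves. We compute the transform of the integral of
$h(W^x_t-W_t)+k(W^x_t-W_t)W_t$ for all non-negative Borel functions $h$ and $k$,
and hence the joint transform of the three areas. Their formula keeps its shape,
with a quotient of two explicit contour integrals in place of the inverse Laplace
exponent. A special case is the area under the workload in an M/G/1 busy period
with arbitrary service times. For locally bounded $h$ and $k$, a matrix version
holds when independent compound Poisson negative jumps with a rational transform
are added. In the spectrally-positive case we also find the transform of the
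inventory cost accumulated up to an exponential time.
\end{abstract}

\bigskip
\noindent{\bf AMS Subject Classification (MSC2020):} Primary 60G51; Secondary
60K25, 60J55.

\section{Introduction}
In an M/G/1 queue where waiting work is charged at a constant rate, the cost of a
busy period is the area under the workload. The length of the busy period is well
understood, also when the net input is a general spectrally-positive L\'evy
process: its Laplace-Stieltjes transform (LST) is found by inverting the Laplace
exponent $\varphi$ of the input. The area has proved much less tractable, and its
transform has been available in closed form only for special inputs.

Kella and Mandjes \cite{KM} discovered that a certain {\em difference} of areas is
tractable. Let $W$ be the workload of the system started empty. Let $W^x$ be the
workload when a batch of secondary work of size $x>0$ is supplied each time the
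system runs dry \cite{KW}, and let $T_x$ be the time at which the first batch is
used up. Their main theorem states that, for a stable system, a non-negative Borel
function $h$ and $\alpha\geqslant0$,
\begin{equation}\label{KM}
\E\exp\left(-\alpha\int_0^{T_x}h(W^x_t-W_t)\,\d t\right)
=\exp\left(-\int_0^x\varphi^{-1}(\alpha h(y))\,\d y\right).
\end{equation}
They point out that the areas under $W^x$ and $W$ separately had not been handled
at this level of generality. In particular, they note that
$x\mapsto\int_0^{T_x}W_t\,\d t$ is a subordinator whose exponent is unknown.

We solve these problems by extending \eqref{KM} to the functional
\begin{equation}\label{A}
A_x(h,k):=\int_0^{T_x}\Big(h(W^x_t-W_t)+k(W^x_t-W_t)\,W_t\Big)\,\d t .
\end{equation}
Theorem~\ref{T1} shows that, for every spectrally-positive input other than a
subordinator and all non-negative Borel functions $h$ and $k$,
\[
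\E\big[e^{-A_x(h,k)};\,T_x<\infty\big]
=\exp\left(-\int_0^x\Psi(h(y),k(y))\,\d y\right).
\]
Here $\Psi(q,0):=\varphi^{-1}(q)$ and, for $\lambda>0$ and any $c>0$ with
$\varphi'(c)>0$,
\begin{equation}\label{Psi}
\Psi(q,\lambda):=
\frac{\displaystyle\int_{c-\ii\infty}^{c+\ii\infty}\theta\,
\exp\Big(\frac1\lambda\int_0^\theta(\varphi(s)-q)\,\d s\Big)\,\d\theta}
{\displaystyle\int_{c-\ii\infty}^{c+\ii\infty}
\exp\Big(\frac1\lambda\int_0^\theta(\varphi(s)-q)\,\d s\Big)\,\d\theta}\,.
\end{equation}
The case $k\equiv0$ is \eqref{KM}, and the missing exponent is $\Psi(0,\cdot)$.
Theorem~\ref{T2} goes on to allow an independent compound Poisson stream of
negative jumps with a rational LST, for instance of phase type, when $h$ and $k$
are locally bounded. The quotient \eqref{Psi} then becomes a quotient of matrices.
We do not treat general negative jumps, nor integrands that are nonlinear in $W_t$
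for given $W^x_t-W_t$.

The transform of the area under $W^x$ is known for Brownian motion, in terms of
Airy functions \cite{KMM,Lef}, and for the M/M/1 busy period, in terms of
Whittaker functions \cite{BBP}. Closest to our work are the results for
spectrally-positive stable processes of Letemplier and Simon \cite{LS} and Profeta
\cite{Pro}, which rely on self-similarity. Proposition~6 of \cite{Pro} is the
stable case of Lemma~\ref{L3} below, and the associated logarithmic derivative
appears in Theorem~1 of that paper. For the M/G/1 busy period, the first two
moments of the area are due to Iglehart \cite{Igl} and Cohen \cite{Coh}. Glynn,
Jacobovic and Mandjes \cite{GJM} give a recursion for all moments when the input
is a subordinator plus a Brownian motion with drift. Transforms of general
integral functionals have been described through generator equations \cite{Abu}
and through generalized scale functions, which solve convolution equations
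\cite{LP,NP,Vid}. To our knowledge, these equations had not been solved for the
area with a general input.

Several of our tools are borrowed. We start from a martingale of the type used by
Kella and Whitt \cite{KW}. It leads to a first-order differential equation in the
transform variable, a device familiar from passage problems for
Ornstein-Uhlenbeck processes \cite{BN,Had}; see also \cite{BEJ} for a queueing
model with a rate that is linear in the level. Comparing a reflected and a free
process over a small range of levels is a technique from the study of drawdowns
\cite{LLZ}. The contours in Section~\ref{S4} are those of Laplace's method for
differential equations with linear coefficients, cf.\ \cite{MS}.

Section~\ref{S2} fixes the notation and proves a decay estimate and a martingale
identity. Section~\ref{S3} contains the main theorem and some of its special
cases. Negative jumps are added in Section~\ref{S4}, and Section~\ref{S5} applies
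the results to inventory costs over a random horizon.

\section{Setup and preliminaries}\label{S2}
All L\'evy processes are c\`adl\`ag and start from zero. We write
$\HH:=\{\theta\in\mathbb{C}\,|\,\re\theta>0\}$.

\subsection{Spectrally-positive L\'evy processes}\label{S21}
Let $X$ be a L\'evy process that has no negative jumps and is not a subordinator.
No moment or stability condition is imposed. Its Laplace exponent
\[
\varphi(\theta)=\log\E\,e^{-\theta X_1}
=-a\theta+\frac{\sigma^2\theta^2}{2}
+\int_{(0,\infty)}\big(e^{-\theta z}-1+\theta z1_{(0,1]}(z)\big)\,\nu(\d z)
\]
is holomorphic on $\HH$ and continuous on its closure. On $[0,\infty)$ it is
convex and tends to infinity. For $q\geqslant0$, let $\varphi^{-1}(q)$ be the
largest real root of $\varphi(\theta)=q$. For $\lambda>0$, put
\[
g(\theta)=g_{q,\lambda}(\theta)
:=\exp\left(\frac1\lambda\int_0^\theta(\varphi(s)-q)\,\d s\right),
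\qquad\text{so that}\qquad \lambda g'=(\varphi-q)\,g .
\]
The next estimate shows that $g$ has Gaussian decay on vertical lines far enough
to the right, even if $X$ has no Gaussian component.

\begin{Lemma}\label{L1}
For $c>0$ and $y\in\mathbb{R}$ we have
$|g(c+\ii y)|\leqslant g(c)\exp\big(-\varphi'(c)\,y^2/(2\lambda)\big)$.
\end{Lemma}

\noindent{\it Proof.} By conjugation we may take $y\geqslant0$. For
$s\geqslant0$,
\[
\im\varphi(c+\ii s)-s\varphi'(c)
=\int_{(0,\infty)}e^{-cz}\,(sz-\sin sz)\,\nu(\d z)\geqslant0 .
\]
Insert this into
$\log|g(c+\ii y)/g(c)|=-\lambda^{-1}\int_0^y\im\varphi(c+\ii s)\,\d s$.
\hfill$\Box$

\medskip

Fix $c>0$ with $\varphi'(c)>0$ and define
\begin{equation}\label{F}
F_\lambda(q):=\frac1{2\pi\ii}\int_{c-\ii\infty}^{c+\ii\infty}
g_{q,\lambda}(\theta)\,\d\theta
=\frac1{2\pi\ii}\int_{c-\ii\infty}^{c+\ii\infty}
e^{-q\theta/\lambda}g_{0,\lambda}(\theta)\,\d\theta .
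\end{equation}
By Lemma~\ref{L1} this is an entire function of $q$, and by Cauchy's theorem it
does not depend on the choice of $c$. It is not identically zero, because
$e^{qc/\lambda}F_\lambda(q)$ is the Fourier transform of a nonzero integrable
function.

\subsection{Hitting times, a martingale identity}
In this subsection $X$ may be any L\'evy process, with
$\E\,e^{-\theta X_t}=e^{t\varphi(\theta)}$ for $\theta\in\ii\mathbb{R}$. For
$x\geqslant0$, let
\[
T_x:=\inf\{t\geqslant0\,|\,X_t<-x\},\qquad
L_t:=-\inf_{s\leqslant t}X_s,\qquad W_t:=X_t+L_t ,
\]
and let $W^x_t:=x+X_t$ for $t<T_x$. On $\{T_x<\infty\}$ we have $W_{T_x}=0$, and
we denote the undershoot by $O_x:=-(x+X_{T_x})\geqslant0$. From now on, {\em
exponential weights evaluated at $T_x$, such as $e^{-A_x(h,k)}$, are read as zero
on $\{T_x=\infty\}$.} The definitions give
\begin{equation}\label{paths}
W^x_t-W_t=x-L_t\in[0,x]\quad(t<T_x),\qquad
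y<L_t\leqslant y'\quad(T_y<t<T_{y'}).
\end{equation}
For the processes of Section~\ref{S21} we have $T_0=0$ a.s.\ and $O_x=0$, and
\cite[Th.~3.12]{Kyp}
\begin{equation}\label{hit}
\E\,e^{-qT_x}=e^{-x\varphi^{-1}(q)},\qquad q\geqslant0 .
\end{equation}

For $x,q>0$ and $\lambda\geqslant0$, define
\[
M_t:=\exp\left(-qt-\lambda\int_0^t(x+X_s)\,\d s\right),\qquad
R_x(\theta):=\E\int_0^{T_x}M_t\,e^{-\theta W^x_t}\,\d t .
\]

\begin{Lemma}\label{L2}
The functions $R_x$ and $\lambda R_x'$ are holomorphic on $\HH$, and are bounded
and continuous on its closure. For $\theta\in\ii\mathbb{R}$,
\begin{equation}\label{ode}
\lambda R_x'(\theta)+(\varphi(\theta)-q)R_x(\theta)
=\E\big[M_{T_x}e^{\theta O_x}\big]-e^{-\theta x}.
\end{equation}
\end{Lemma}

\noindent{\it Proof.} Write $V_t=x+X_t$, which is non-negative before $T_x$. The
first claim follows from
\[
\int_0^{T_x}(q+\lambda V_t)M_t\,\d t\leqslant1,\qquad
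\lambda R_x'(\theta)=-\E\int_0^{T_x}\lambda V_tM_te^{-\theta V_t}\,\d t .
\]
For imaginary $\theta$, the process
$e^{-\theta V_t}-\varphi(\theta)\int_0^te^{-\theta V_s}\,\d s$ is a martingale.
Since $M$ is continuous and of finite variation, integration by parts shows that
\[
M_te^{-\theta V_t}-\int_0^t(\varphi(\theta)-q-\lambda V_s)M_se^{-\theta V_s}\,\d s
\]
is a local martingale. When stopped at $T_x$ it is bounded by
$2+|\varphi(\theta)|/q$, so its terminal value has mean $e^{-\theta x}$. As
$M_t\to0$ on $\{T_x=\infty\}$, this is \eqref{ode}.\hfill$\Box$

\medskip

In our applications, both sides of \eqref{ode} extend meromorphically to $\HH$ and
are continuous up to the imaginary axis. By the Schwarz reflection principle,
\eqref{ode} then holds throughout $\HH$.

\section{Distribution of the areas}\label{S3}
In this section $X$ is as in Section~\ref{S21}. We first treat the area under
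$W^x$, and put
\[
v_x(q,\lambda):=\E\exp\left(-qT_x-\lambda\int_0^{T_x}W^x_t\,\d t\right).
\]

\begin{Lemma}\label{L3}
For $q\geqslant0$ and $\lambda,x>0$ we have $F_\lambda(q)\neq0$ and
$v_x(q,\lambda)=F_\lambda(q+\lambda x)/F_\lambda(q)$.
\end{Lemma}

\noindent{\it Proof.} Let $q>0$. As $O_x=0$, multiplying \eqref{ode} by $g$ gives
\begin{equation}\label{exact}
\lambda\,(gR_x)'(\theta)=g(\theta)\big(v_x(q,\lambda)-e^{-\theta x}\big),
\qquad\theta\in\HH .
\end{equation}
Integrate over the line $\re\theta=c$. The left-hand side contributes zero, by
Lemma~\ref{L1} and the boundedness of $R_x$. Since
$e^{-\theta x}g_{q,\lambda}=g_{q+\lambda x,\lambda}$, we obtain
$v_x(q,\lambda)F_\lambda(q)=F_\lambda(q+\lambda x)$. By continuity this also holds
for $q=0$. If $F_\lambda(q)=0$, then the entire function $F_\lambda$ vanishes on
$(q,\infty)$ and hence everywhere, which we have excluded.\hfill$\Box$

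\medskip

In particular, \eqref{Psi} is well defined, and
$\Psi(q,\lambda)=-\lambda F_\lambda'(q)/F_\lambda(q)$ for $\lambda>0$. Recall that
$\Psi(q,0)=\varphi^{-1}(q)$. We can now prove the main result.

\begin{Theorem}\label{T1}
Let $X$ be a spectrally-positive L\'evy process that is not a subordinator. Then
$\Psi$ is non-negative and continuous on $[0,\infty)^2$, and nondecreasing in each
argument. For all $x>0$ and all Borel functions $h,k:[0,\infty)\to[0,\infty)$,
\begin{equation}\label{main}
\E\big[e^{-A_x(h,k)};\,T_x<\infty\big]
=\exp\left(-\int_0^x\Psi(h(y),k(y))\,\d y\right).
\end{equation}
\end{Theorem}

\noindent{\it Proof.} {\em Step 1: constant functions.} Let $h\equiv q$ and
$k\equiv\lambda$. Because $W_{T_x}=0$ and $X_{T_x}=-x$, the strong Markov property
shows that $x\mapsto\E\,e^{-A_x(q,\lambda)}$ is multiplicative. It takes values in
$(0,1]$, since $\mathbb{P}(T_x<\infty)>0$. It therefore equals
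$e^{-x\psi(q,\lambda)}$ for some $\psi(q,\lambda)\in[0,\infty)$. The function
$\psi$ is nondecreasing in each argument, and it is continuous by dominated
convergence. By \eqref{hit}, $\psi(q,0)=\Psi(q,0)$.

Let $\lambda>0$. By \eqref{paths} we have $W_t\leqslant W^x_t\leqslant W_t+x$
before $T_x$, so that Lemma~\ref{L3} yields
\[
\psi(q,\lambda)\leqslant-\frac1x\log\frac{F_\lambda(q+\lambda x)}{F_\lambda(q)}
\leqslant\psi(q+\lambda x,\lambda).
\]
Letting $x\downarrow0$, we find $\psi=\Psi$.

{\em Step 2: step functions.} Let $0=y_0<\dots<y_n=x$, and suppose that
$(h,k)=(q_i,\lambda_i)$ on $[x-y_i,x-y_{i-1})$. By \eqref{paths}, the integrand in
\eqref{A} equals $q_i+\lambda_iW_t$ for $T_{y_{i-1}}<t<T_{y_i}$. The strong Markov
property at the times $T_{y_i}$ and Step~1 give
\[
\E\,e^{-A_x(h,k)}=\prod_{i=1}^n e^{-(y_i-y_{i-1})\Psi(q_i,\lambda_i)},
\]
which is \eqref{main}.

{\em Step 3: Borel functions.} Suppose first that $h,k\leqslant N$. As $T_0=0$, we
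have $x-L_t\in[0,x)$ for $0<t<T_x$. Consider the finite measure on $[0,x)$ given
by
\[
\pi(B):=\int_B\d y+\E\int_0^{T_x}e^{-t}\,1_B(x-L_t)\,\d t .
\]
Right-continuous step functions are dense in $L^1(\pi)$. Hence there are such
functions $h_n,k_n$, with values in $[0,N]$, that converge $\pi$-a.e.\ to $h,k$.
Almost surely, the integrands in \eqref{A} then converge for almost every $t<T_x$,
and they are bounded by $N(1+W_t)$. Thus $A_x(h_n,k_n)\to A_x(h,k)$ a.s.\ on
$\{T_x<\infty\}$. Since $h_n,k_n$ also converge Lebesgue-a.e.\ and $\Psi$ is
continuous, both sides of \eqref{main} converge. For unbounded $h,k$, apply the
result to $h\wedge N$ and $k\wedge N$ and use monotone convergence.\hfill$\Box$

\begin{Remark}\rm
Theorem~\ref{T1} gives the joint LST of the cycle length and the three areas.
Writing $W^x_t=(W^x_t-W_t)+W_t$, we obtain, for $q,\alpha,\beta,\gamma\geqslant0$,
\begin{multline*}
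\E\exp\left(-qT_x-\alpha\int_0^{T_x}h(W^x_t-W_t)\,\d t
-\beta\int_0^{T_x}W_t\,\d t-\gamma\int_0^{T_x}W^x_t\,\d t\right)\\
=\exp\left(-\int_0^x\Psi\big(q+\alpha h(y)+\gamma y,\ \beta+\gamma\big)\,\d y\right).
\end{multline*}
Taking $q=\beta=\gamma=0$ recovers \eqref{KM}. Taking $q=\alpha=\gamma=0$ shows
that the subordinator $\int_0^{T_x}W_t\,\d t$ (killed if $\varphi'(0)<0$) has LST
$e^{-x\Psi(0,\beta)}$, which answers the question raised in \cite{KM}. Observe
that the quantity $\varphi^{-1}(q)$ in \eqref{KM} is a saddle point of the
function $g$ integrated in \eqref{Psi}.\hfill$\Diamond$
\end{Remark}

\begin{Remark}\rm
Consider the M/G/1 queue with arrival rate $r>0$ and service-time LST $\hat B$, so
that $\varphi(\theta)=\theta-r(1-\hat B(\theta))$. Let $T$ be the length of a busy
period and $A$ the area under the workload during it. Average Lemma~\ref{L3} over
the first service time, and use that $(\varphi-q)g=\lambda g'$ integrates to zero.
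For $q\geqslant0$ and $\lambda>0$ this gives
\[
\E\big[e^{-qT-\lambda A};\,T<\infty\big]
=\frac{\int_{c-\ii\infty}^{c+\ii\infty}\hat B(\theta)g(\theta)\,\d\theta}
{\int_{c-\ii\infty}^{c+\ii\infty}g(\theta)\,\d\theta}
=\frac{q+r-\Psi(q,\lambda)}{r}\,.
\]
For exponential service times with rate $\mu$, the function $g$ is the exponential
of a quadratic times $(\mu+\theta)^{r\mu/\lambda}$. The integrals are then
parabolic cylinder functions, in line with \cite{BBP}. For unit service times,
expanding $\exp(-re^{-\theta}/\lambda)$ in \eqref{F} gives
\[
F_\lambda(q)=e^{r/\lambda}\sqrt{\frac{\lambda}{2\pi}}\,
\sum_{n=0}^\infty\frac{(-r/\lambda)^n}{n!}\,
\exp\left(-\frac{(q+r+n\lambda)^2}{2\lambda}\right),
\]
and the joint LST is $F_\lambda(q+\lambda)/F_\lambda(q)$.\hfill$\Diamond$
\end{Remark}

\section{Negative jumps}\label{S4}
We now allow work to be removed in batches. Let $X=Y-Z$, where $Y$ is as in
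Section~\ref{S21}, with exponent $\varphi_Y$, and $Z$ is an independent compound
Poisson process whose (positive) jumps have a rational LST. The L\'evy measure of
$Z$ then has a density
\[
\rho(z)=\sum_{j=1}^Jp_j(z)e^{-\mu_jz},\qquad z>0,
\]
with distinct $\mu_j\in\HH$ and nonzero polynomials $p_j$ of degree $m_j-1$. Put
$m:=\sum_jm_j$. The exponent $\varphi$ of $X$ differs from $\varphi_Y$ by a
rational function that is bounded at infinity. It is thus meromorphic on $\HH$,
with a pole of order $m_j$ at each $\mu_j$. Since $Z$ vanishes near time zero, we
still have $T_0=0$ a.s. However, $L$ now has jumps and $O_x$ may be positive.

We index vectors by $0$ and the pairs $(j,l)$ with $1\leqslant l\leqslant m_j$, so
that they have $m+1$ components. The pair $(j,0)$ is read as $0$, and $\be$ is the
unit row vector with index $0$. Define a column vector $\bbeta$ of linearly
independent complex measures on $[0,\infty)$, and its transform
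$\bb(\theta)=\int e^{\theta z}\bbeta(\d z)$ (continued analytically), by
\[
\beta_0:=\delta_0,\quad
\beta_{jl}(\d z):=\frac{z^{l-1}}{(l-1)!}\,e^{-\mu_jz}\,\d z,\qquad
b_0(\theta)=1,\quad b_{jl}(\theta)=(\mu_j-\theta)^{-l}.
\]
The weighted law of $O_x$ will turn out to be a linear combination of these
measures. Equation \eqref{ode} therefore has $m+1$ unknown constants, and we need
$m+1$ contours to determine them.

\subsection{Contours}
Fix $c>\max_j\re\mu_j$ with $\varphi_Y'(c)>0$. For $q\geqslant0$ and $\lambda>0$,
let $g$ solve $\lambda g'=(\varphi-q)g$ with $g(c)=1$. This function may branch at
the poles. By Lemma~\ref{L1} applied to $Y$, it has Gaussian decay on the line
$\re\theta=c$. Near $\mu_j$ it behaves as follows.
\begin{itemize}
\item If $m_j=1$, then $g$ is $(\theta-\mu_j)^{\kappa_j}$ times a holomorphic
function without zeros, where $\lambda\kappa_j\neq0$ is the residue of $\varphi$
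at $\mu_j$.
\item If $m_j\geqslant2$, then
$\lambda\log g(\theta)\sim\gamma_j(\theta-\mu_j)^{1-m_j}$ along rays, with
$\gamma_j\neq0$. The arguments of $\theta-\mu_j$ for which this leading term is
negative form an arithmetic progression with step $2\pi/(m_j-1)$. Let
$\omega_{j1}<\dots<\omega_{jm_j}=\omega_{j1}+2\pi$ be consecutive members. Along
these directions $g$ tends to zero faster than any power of $|\theta-\mu_j|$.
Along the directions halfway between them, $|g|$ tends to infinity faster than any
power.
\end{itemize}

Choose disjoint closed discs $D_j$, centred at $\mu_j$, in the strip
$0<\re\theta<c$. Join $c$ to each $\partial D_j$ by a simple polygonal arc
$\ell_j$ through the strip, such that the arcs meet each other only at $c$ and
meet the discs only at their own endpoints. If $m_j\geqslant2$, let $\ell_j$ end
at the argument $\omega_{j1}$. Each of our contours starts at $c+\ii\infty$ and
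descends to $c$, and $g$ is continued analytically along it. From $c$ they proceed
as follows.
\begin{itemize}
\item $\Gamma_0$ continues down to $c-\ii\infty$.
\item If $m_j=1$ and $\re\kappa_j>0$, then $\Gamma_{j1}$ follows $\ell_j$ and then
the radius to $\mu_j$.
\item If $m_j=1$ and $\re\kappa_j\leqslant0$, then $\Gamma_{j1}$ follows $\ell_j$,
goes once counterclockwise around $\partial D_j$, and returns to $c+\ii\infty$ the
way it came.
\item If $m_j\geqslant2$, then $\Gamma_{jl}$ follows $\ell_j$, runs along
$\partial D_j$ from the argument $\omega_{j1}$ up to $\omega_{jl}$, and then
follows the radius to $\mu_j$.
\end{itemize}
The contours do not depend on $q$ or $\lambda$. On each of them $g\bb$ is
integrable, and $g$ tends to zero at both ends. Define square matrices $G$, $H$
and a row vector $\bff(x)$ through their $i$-th columns
\[
G_{\cdot i}:=\int_{\Gamma_i}\bb(\theta)g(\theta)\,\d\theta,\qquad
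H_{\cdot i}:=\int_{\Gamma_i}\theta\,\bb(\theta)g(\theta)\,\d\theta,\qquad
f_i(x):=\int_{\Gamma_i}e^{-\theta x}g(\theta)\,\d\theta .
\]

\begin{Lemma}\label{L4}
The $m+1$ entire functions $f_i$ are linearly independent.
\end{Lemma}

\noindent{\it Proof.} Suppose that $\sum_i\alpha_if_i\equiv0$. Consider the finite
complex measure $\chi:=\sum_i\alpha_i\,g(\theta)\,\d\theta|_{\Gamma_i}$ and its
Cauchy transform $C(s):=\int\chi(\d\theta)/(\theta-s)$. Integrating
$e^{sx}\sum_i\alpha_if_i(x)$ over $x>0$ shows that $C(s)=0$ for $\re s<0$.
Integrating over $x<0$ shows the same for $\re s>c$. The complement of the line
$\re s=c$, the arcs and the discs has just two components, so $C$ vanishes on all
of it. By the Sokhotski-Plemelj jump formula, $\chi$ vanishes on the line and on
every arc $\ell_j$. In particular, $\chi$ is carried by the discs. The lower half
of the line belongs only to $\Gamma_0$, so $\alpha_0=0$.

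Let $m_j\geqslant2$. The vanishing of $\chi$ on $\ell_j$ means that
$\sum_l\alpha_{jl}=0$. Let $S_l$ be the open sector of $D_j$ between $\omega_{jl}$
and $\omega_{j,l+1}$. As $\Gamma_{j,l+1}-\Gamma_{jl}=\partial S_l$, the
restriction of $\chi$ to $D_j$ is
\[
\sum_{l=1}^{m_j-1}w_l\,g(\theta)\,\d\theta|_{\partial S_l},\qquad
w_l:=\alpha_{j,l+1}+\dots+\alpha_{jm_j}.
\]
Take $s\in S_l$, and reduce the radius of these sectors to less than $|s-\mu_j|$.
By Cauchy's theorem, this does not change the transform outside the original
discs. The new transform therefore vanishes there and, by analytic continuation,
at $s$. The residue theorem now gives $C(s)=2\pi\ii\,w_l\,g(s)$. Let $s\to\mu_j$
along the bisector of $S_l$. The distance from $s$ to the support of $\chi$ is
then at least a constant times $|s-\mu_j|$, so $C(s)=O(1/|s-\mu_j|)$. But $|g(s)|$
grows faster than any power. Hence every $w_l$ is zero, and so is every
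$\alpha_{jl}$.

Let $m_j=1$. The density of $\chi$ on $\ell_j$ is $\alpha_{j1}g$ if
$\re\kappa_j>0$, and $\alpha_{j1}(1-e^{2\pi\ii\kappa_j})g$ otherwise. So
$\alpha_{j1}=0$, unless $\kappa_j$ is a negative integer. In that case, shrinking
the circle $\partial D_j$ as above gives $C(s)=2\pi\ii\,\alpha_{j1}g(s)$ for
$s\neq\mu_j$ inside $D_j$. As $C$ is bounded near $\mu_j$ while $g$ has a pole
there, again $\alpha_{j1}=0$.\hfill$\Box$

\subsection{Distribution of the areas and the undershoot}

\begin{Theorem}\label{T2}
Let $X=Y-Z$, where $Y$ is a spectrally-positive L\'evy process that is not a
subordinator, and $Z$ is an independent compound Poisson process with positive
jumps that have a rational LST. For $q\geqslant0$ and $\lambda>0$ the matrix $G$
is invertible, and
\[
\bPsi(q,\lambda):=HG^{-1}
\]
extends continuously to $[0,\infty)^2$. For locally bounded Borel functions
$h,k:[0,\infty)\to[0,\infty)$ and all $x>0$ and $\eta\geqslant0$,
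\[
\E\big[e^{-A_x(h,k)-\eta O_x};\,T_x<\infty\big]=\be\,\bu(x),
\]
where $\bu$ is the unique locally absolutely continuous solution of the linear
system
\begin{equation}\label{system}
\bu'(y)=-\bPsi(h(y),k(y))\,\bu(y)\quad\text{for a.e.\ }y>0,\qquad
\bu(0)=\bb(-\eta).
\end{equation}
\end{Theorem}

\noindent{\it Proof.} Let $\mathcal S$ be the complex linear span of the measures
$\beta_i$, with the total variation norm.

{\em Step 1: the undershoot.} Let $y\geqslant0$, and let $U$ be a continuous
adapted process with values in $[0,1]$ up to $T_y$. We claim that the measure
$\E[U_{T_y};\,O_y\in\d z,\,T_y<\infty]$ belongs to $\mathcal S$. Its atom at zero
is a multiple of $\beta_0$. A positive undershoot is caused by a jump of $Z$, so
by the compensation formula the measure has the density
\[
z\mapsto\E\int_0^{T_y}U_t\,\rho(y+X_t+z)\,\d t
\]
on $(0,\infty)$. This is a mixture, of finite total mass, of the non-negative
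measures $\rho(w+z)\,\d z$ with $w\geqslant0$. These lie in $\mathcal S$, which is
finite-dimensional and hence closed. The claim follows.

{\em Step 2: the area under $W^x$.} Let $\lambda>0$. By Step~1 there is a row
vector $\bv(x)$ such that
\[
\E\left[\exp\left(-qT_x-\lambda\int_0^{T_x}W^x_t\,\d t\right);\,O_x\in\d z\right]
=\bv(x)\,\bbeta(\d z).
\]
For $q>0$, Lemma~\ref{L2} gives
$\lambda(gR_x)'(\theta)=g(\theta)\big(\bv(x)\bb(\theta)-e^{-\theta x}\big)$ along
each contour. Since $R_x$ is bounded on all of $\HH$, the product $gR_x$ vanishes
at both ends. Integration therefore yields $\bv(x)G=\bff(x)$. By dominated
convergence this also holds for $q=0$. If $G\boldsymbol\alpha=0$, then
$\bff(x)\boldsymbol\alpha=0$ for all $x>0$, and $\boldsymbol\alpha=0$ by
Lemma~\ref{L4}. So $G$ is invertible and $\bv(x)=\bff(x)G^{-1}$. As
$\bff(0)=\be G$ and $\bff'(0)=-\be H$,
\begin{equation}\label{small}
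\bv(x)=\be-x\,\be HG^{-1}+O(x^2),\qquad x\downarrow0 .
\end{equation}

{\em Step 3: a matrix semigroup.} For $q,\lambda\geqslant0$ define the measures
\[
Q_y(\d z):=\E\big[e^{-A_y(q,\lambda)};\,O_y\in\d z\big]\quad(y\geqslant0),\qquad
Q_y:=\delta_{-y}\quad(y\leqslant0).
\]
The two definitions agree at $y=0$. Since $W_{T_y}=0$, the strong Markov property
gives
\begin{equation}\label{CK}
Q_{y+x}=\int Q_y(\d z)\,Q_{x-z},\qquad y\in\mathbb{R},\ x\geqslant0 .
\end{equation}
For $x\geqslant0$, the measure $\int\beta_i(\d\xi)\,Q_{x-\xi}$ lies in
$\mathcal S$. Indeed, the part $\xi\leqslant x$ is covered by Step~1, and the part
$\xi>x$ has as its density a translate of the density of $\beta_i$ (it is absent
for $i=0$). We can thus define a matrix $P(x)=P(x;q,\lambda)$ by
\[
\int\bbeta(\d\xi)\,Q_{x-\xi}=P(x)\,\bbeta ,
\]
and \eqref{CK} shows that $P(y+x)=P(y)P(x)$ for $x,y\geqslant0$.

As $y\downarrow0$ we have $T_y\to0$ a.s., so that $A_y(q,\lambda)\to0$ and
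eventually $O_y=0$. Hence $Q_y\to\delta_0$ in total variation, and consequently
$P(y)\to I$. Both limits are uniform for $(q,\lambda)$ in bounded sets. It follows
that $P(x)=e^{-x\Lambda}$ for a matrix $\Lambda=\Lambda(q,\lambda)$. Moreover, on
any bounded set of parameters,
\[
\Lambda=(I-P(\varepsilon))\left(\int_0^\varepsilon P(s)\,\d s\right)^{-1}
\]
with one fixed small $\varepsilon>0$. By dominated convergence, $\Lambda$ is
therefore continuous on $[0,\infty)^2$.

{\em Step 4: identification of $\Lambda$.} Let $\lambda>0$. Splitting at $\xi=x$
as before, and using $Q_y\to\delta_0$, we find
\[
\int\beta_{jl}(\d\xi)\,Q_{x-\xi}
=\beta_{jl}-x\,(\mu_j\beta_{jl}-\beta_{j,l-1})+o(x).
\]
On the other hand, $\theta b_{jl}=\mu_jb_{jl}-b_{j,l-1}$. So $\Lambda$ and
$HG^{-1}$ have the same rows $(j,l)$. For row $0$ we use
$W_t\leqslant W^x_t\leqslant W_t+x$, which gives, for every Borel set $B$,
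\[
\be P(x;q+\lambda x,\lambda)\,\bbeta(B)\leqslant\bv(x)\,\bbeta(B)
\leqslant\be P(x;q,\lambda)\,\bbeta(B).
\]
Subtract $\be\bbeta(B)$, divide by $x$ and let $x\downarrow0$. By \eqref{small}
and the continuity of $\Lambda$, we get
$\be\Lambda\bbeta(B)=\be HG^{-1}\bbeta(B)$. The $\beta_i$ are linearly
independent, so $\Lambda=HG^{-1}$. Thus $\Lambda$ is the asserted continuous
extension $\bPsi$.

{\em Step 5: general $h$ and $k$.} Put $u(y):=\E\,e^{-A_y(h,k)-\eta O_y}$ for
$y\geqslant0$ and $u(y):=e^{\eta y}$ for $y\leqslant0$. Let
$\tilde\bu(y):=\int u(y-\xi)\,\bbeta(\d\xi)$, so that $\be\tilde\bu=u$ and
$\tilde\bu(0)=\bb(-\eta)$. Suppose that $(h,k)=(q,\lambda)$ on $[y,y+x)$, where
$y\geqslant0$. Then
\[
u(y+s)=\int Q_s(\d z)\,u(y-z),\qquad s\leqslant x .
\]
This is trivial for $s\leqslant0$. For $s>0$ it follows from \eqref{paths} and the
strong Markov property at $T_s$. Taking $s=x-\xi$ and integrating against
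$\bbeta(\d\xi)$ gives $\tilde\bu(y+x)=e^{-x\bPsi(q,\lambda)}\tilde\bu(y)$. Hence
$\tilde\bu$ solves \eqref{system} when $h$ and $k$ are right-continuous step
functions, and the theorem holds in that case.

In general, fix $x$ and take $h_n,k_n$ as in Step~3 of the proof of
Theorem~\ref{T1}. The expectations converge as they did there. The coefficients
$\bPsi(h_n,k_n)$ converge boundedly and almost everywhere on $[0,x)$, so the
solutions of \eqref{system} converge by Gronwall's inequality.\hfill$\Box$

\begin{Remark}\rm
The boundary value $\bPsi(q,0)$, which is all that is needed for the functional in
\eqref{KM}, can be written in terms of roots. Its rows $(j,l)$ are those found in
Step~4. For $q>0$, the equation $\varphi(\theta)=q$ has exactly $m+1$ roots
$\theta_0,\dots,\theta_m$ in $\HH$, counted with multiplicity \cite{LM}. By
Lemma~\ref{L2} with $\lambda=0$, the function $\be P(x)\bb(\theta)-e^{-\theta x}$
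vanishes at these roots with at least the same multiplicities. So does its
derivative in $x$ at $x=0$. Comparing degrees and leading coefficients, we obtain
\[
\theta-\be\,\bPsi(q,0)\,\bb(\theta)
=\frac{\prod_{i=0}^m(\theta-\theta_i)}{\prod_{j=1}^J(\theta-\mu_j)^{m_j}}\,,
\]
and row $0$ follows by partial fractions. Up to a constant, the right-hand side is
the reciprocal of the Wiener-Hopf factor of \cite{LM}.\hfill$\Diamond$
\end{Remark}

\section{An inventory application}\label{S5}
We return to the spectrally-positive input of Section~\ref{S21}, and let the
secondary work be reordered whenever the system empties. That is,
$W^x_t:=X_t+nx$ for $T_{(n-1)x}\leqslant t<T_{nx}$ and $n\geqslant1$. Let $N^x_t$
be the number of reorders in $(0,t]$. Suppose that all work in the system is
charged at rate $\lambda>0$ and that each reorder costs $K\geqslant0$. The
inventory analysis in \cite{KM} concerns long-run average costs. Here we find the
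law of the total cost up to an independent exponential time $\tau$ with rate
$q>0$, jointly with the final content.

\begin{Theorem}\label{T3}
Let $X$ be a spectrally-positive L\'evy process that is not a subordinator. Let
$q,\lambda,x>0$ and $K,\theta\geqslant0$, and put $g=g_{q,\lambda}$ and
$v=F_\lambda(q+\lambda x)/F_\lambda(q)$. Then
\begin{align}
\E\exp\left(-\lambda\int_0^\tau W^x_t\,\d t-KN^x_\tau-\theta W^x_\tau\right)
&=\frac{q}{\lambda g(\theta)}\int_\theta^{c+\ii\infty}
\frac{e^{-sx}-v}{1-e^{-K}v}\,g(s)\,\d s,\label{costx}\\
\E\exp\left(-\lambda\int_0^\tau W_t\,\d t-\theta W_\tau\right)
&=\frac{q}{\lambda g(\theta)}\int_\theta^{c+\ii\infty}
\left(1-\frac{s}{\Psi(q,\lambda)}\right)g(s)\,\d s,\label{cost0}
\end{align}
where the path runs from $\theta$ to $c$ and then vertically upwards.
\end{Theorem}

\noindent{\it Proof.} By regeneration at the times $T_{nx}$ and Lemma~\ref{L3},
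the left-hand side of \eqref{costx} equals
$qR_x(\theta)\sum_{n\geqslant0}(e^{-K}v)^n$. Integrating \eqref{exact} along the
stated path gives
\[
\lambda g(\theta)R_x(\theta)=\int_\theta^{c+\ii\infty}(e^{-sx}-v)\,g(s)\,\d s,
\]
which proves \eqref{costx}. Now take $K=0$ and let $x\downarrow0$. The left-hand
side converges to that of \eqref{cost0}, because
$0\leqslant W^x_t-W_t\leqslant x$ for all $t$. On the right,
$v=1-x\Psi(q,\lambda)+O(x^2)$ with $\Psi(q,\lambda)\geqslant\varphi^{-1}(q)>0$.
The bound $|e^{-sx}-1|\leqslant|s|x$ and Lemma~\ref{L1} justify taking the limit
under the integral.\hfill$\Box$

\medskip

Replacing $(\lambda,K)$ by $(\alpha\lambda,\alpha K)$ turns these formulas into
LSTs, in the variable $\alpha>0$, of the costs with and without secondary work.
Formula \eqref{cost0} extends the time-dependent Pollaczek-Khinchine formula, for
a system that starts empty, to include the area under the workload. For the M/G/1
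queue, the transform of this area was expressed in \cite[Section~5]{GJM} through
the joint transform of a busy period and its area, which Section~\ref{S3} now
provides in closed form.

\end{document}
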